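\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tree}{\mathbb{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\poi}{\mathrm{Poi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hZ}{\hat Z}
\newcommand{\bW}{\overline{W}}
\newcommand{\prior}{\pi_{\rm prior}}
\newcommand{\Ind}{\mathbf{1}}
\newenvironment{algo}[1]
  {\begin{center}#1\end{center}\nobreak\hrule\smallskip\noindent\ignorespaces}
  {\par\smallskip\hrule\medskip}

\title{Poisson Tree MCMC:\\ Short Proofs by Size-Biasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of C\k{a}ka\l{}a, Miasojedow and Niemiro that the particle
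Metropolis-Hastings and particle Gibbs samplers with Poisson resampling preserve the posterior.
The proof covers continuous time models and history-dependent intensities, and it never computes
the distribution of the particle tree. We send one token down the tree and use the fact that
size-biasing a Poisson variable adds one to it. The resulting lemma, applied a second time, gives
uniform ergodicity in a few lines. We also recover the minorisation constant of the original proof
and the validity of ancestor sampling in discrete time.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Particle Markov chain Monte Carlo methods \citep{ADH} turn a particle filter into a Markov kernel
that preserves the posterior of a hidden trajectory exactly. \citet{CMN}, cited below as CMN,
developed such methods for the Poisson Tree Particle Filter (PTPF), in which each particle has a
Poisson number of children. Their main theorem states that the resulting Metropolis-Hastings and
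Gibbs samplers have the correct equilibrium, in discrete and in continuous time. For discrete time
they also prove uniform ergodicity, by adapting an argument of \citet{LDM}.

Correctness of such samplers is usually established through the joint distribution of all the
simulated variables. CMN write a product formula for the distribution of the tree, counting
equivalent labellings to remove the factorials. They define an extended target, factorise it along
the selected path and identify one factor with the conditional filter. For a fixed number of
particles, \citet{DKP} express the corresponding factorisation as a duality formula and deduce
reversibility from it; see \citet{AD} for a continuous time analogue. \citet{FJLM} treat general
resampling schemes by importance sampling with a uniformly chosen index. They mention an extension
to random population sizes, without details.

In this note we follow a single line of descent. The rest of the tree evolves by the same rules in
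the two processes that we compare, so it never enters a calculation. The only distributional
computation behind the main theorem is
\begin{equation}\label{eq:Poisson}
 n\,\Prob\big(\poi(\mu)=n\big)=\mu\,\Prob\big(1+\poi(\mu)=n\big),\qquad n=0,1,\ldots
\end{equation}
This removes the formulae for the extended proposal, the extended target and the conditional
proposal, together with the counting of labellings. Moreover, the argument is unaffected by a path
already planted in the tree. The same lemma therefore gives uniform ergodicity, for which CMN need
a separate induction on ratios of random sums.

The tools are classical. Estimating a sum over a tree by a uniform descent is due to \citet{Knuth}.
Size-biasing the offspring along one line is the spine method of \citet{LPP}, extended to
interacting populations by \citet{Bansaye} and \citet{Medous}. Bounding the Gibbs kernel by means
of a second fixed path and Jensen's inequality is the idea of \citet{ALV}. Our
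Lemma~\ref{lem:Plant} contains both the factorisation of CMN and the Poisson analogue of the
two-path identity of \citet{ALV}. Our contribution is one short, self-contained argument for the two.

Sections~\ref{sec:Model} and~\ref{sec:PTPF} describe the model and the filter and prove the lemma.
The main theorem is in Section~\ref{sec:MCMC}. Section~\ref{sec:Ext} deals with uniform ergodicity
and ancestor sampling in discrete time. Theorems~\ref{th:Main}--\ref{th:AS} are numbered as in CMN.
Their separate result on ancestor sampling in continuous time is not considered here.

\section{State-Space Models}\label{sec:Model}

The hidden process takes values in a Polish space $\X$ and is determined by its skeleton, a Markov
chain of space-time points $(x_k,t_k)$ with strictly increasing times. The chain starts from a
fictitious point $(x_0,t_0)$, moves according to a kernel $K$ and is stopped at the first $m$ with
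$t_m>t_{\max}$. This index is almost surely finite. We call $\xi=(x_{1:m},t_{1:m})$ a \textit{path}
and denote its distribution by $\prior$.

Each step has a finite likelihood factor $\ell(x_k;t_{k-1},t_k)\geq0$. The target is the posterior
\begin{equation}\label{eq:Post}
 \pi(\dd\xi)=\frac1z\,L(\xi)\,\prior(\dd\xi),\qquad L(\xi)=\prod_{k=1}^m\ell(x_k;t_{k-1},t_k),
\end{equation}
where $0<z<\infty$. In a \textit{discrete time} model, $m$ is fixed and $t_k=k$. The kernels are
then written $P_{t-1}(x_{t-1},\dd x_t)$ and the likelihood factors $\ell_t(x_t)$.

\section{Poisson Tree Filter with Reference Paths}\label{sec:PTPF}

We define the filter and its conditional version together. The input is a finite, possibly empty,
list $R$ of paths, called \textit{references}. The output is a tree in which node $i$ carries a
point $(X_i,T_i)$ and a weight $W_i$.

\begin{algo}{Algorithm PTPF$(R)$}
Start with an active root $0$, with $(X_0,T_0)=(x_0,t_0)$ and $W_0=1$. The root counts as the $0$th
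node of every reference. While active nodes remain, perform the following step.
\begin{enumerate}
 \item Choose an active node $i$ and an intensity $0<\Lambda_i<\infty$. At the root, $\Lambda_0$
       is a constant $\lambda_0$.
 \item Draw $N_i\sim\poi(\Lambda_iW_i)$. Give $i$ this many children, with points drawn
       independently from $K(X_i,T_i;\cdot)$.
 \item For each reference whose $k$th node is $i$, give $i$ one further child, called
       \textit{planted}. It is the $(k+1)$th node of that reference and carries its $(k+1)$th point.
 \item List the children of $i$ in uniformly random order. Child $j$ has weight
       $W_j=\ell(X_j;T_i,T_j)$. It is \textit{terminal} if $T_j>t_{\max}$ and active otherwise.
       Node $i$ ceases to be active.
\end{enumerate}
\end{algo}

The choices in line 1 may be arbitrary measurable functions of the history of the tree, but they
must not use the information about which nodes are planted. Let $\Tree$ be the final tree, with its
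points and intensities. Write $i\prec s$ if $i$ is a strict ancestor of $s$, the root included. For
a terminal node $s$, let $\xi_s$ be the path leading to it. With sums over terminal nodes, put
\begin{equation}\label{eq:Gamma}
 \omega_s=\frac{W_s}{\prod_{i\prec s}\Lambda_i},\qquad
 \Gamma=\sum_s\omega_s\,\delta_{\xi_s},\qquad \hZ=\sum_s\omega_s .
\end{equation}
Ratios with denominator $\hZ=0$ are read as $0$.

The filter PTPF of CMN is the case $R=\emptyset$, and their conditional filter cPTPF is the case
$R=(\xi)$. We write $\Ex_R$ for expectation under PTPF$(R)$, and $\Ex$ when $R$ is empty. A run that
never stops contributes zero to these expectations.

\begin{rem}[Conventions]\label{rem:Conv}
CMN insert the whole reference at the start. This gives the same algorithm, because their rules
neither choose nor inspect a node before its parent has reproduced. Their rules also ignore the
order of siblings. Where a formula for $\Lambda_i$ breaks down because a likelihood vanishes, any
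positive value may be used. Finally, the definition of the samplers presupposes that PTPF stops
almost surely, and that cPTPF does so for $\pi$-almost every input. We assume this. It is automatic
in discrete time, and in general the first condition implies the second (Appendix~\ref{app:Stop}).
\end{rem}

\subsection{Planting one more path}

Call a terminal node \textit{free} if neither it nor any of its ancestors is planted. When $R$ is
empty, every terminal node is free. The next lemma says that a weighted sum over free nodes amounts
to planting one more reference, drawn from the posterior.

\begin{lem}\label{lem:Plant}
For every list $R$ and every measurable $F\geq0$,
\begin{equation}\label{eq:Plant}
 \Ex_R\sum_{s\ \mathrm{free}}\omega_sF(\Tree,s)=z\int\pi(\dd\eta)\,\Ex_{R,\eta}F(\Tree,\sigma),
\end{equation}
where $\sigma$ is the last node of the added reference $\eta$.
\end{lem}

\begin{proof}
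Run PTPF$(R)$ with a token placed at the root. When the node $i$ holding the token reproduces, the
token passes to one of the $N_i$ children of line 2, chosen uniformly. It is lost if $N_i=0$. The
token does not influence the run. Given the run, it therefore reaches a free node $s$ with
probability $\prod_{i\prec s}N_i^{-1}$. If $\sigma$ denotes its final position, the left side of
\eqref{eq:Plant} equals
\begin{equation}\label{eq:Token}
 \Ex_R\Big[F(\Tree,\sigma)\,\omega_\sigma\prod_{i\prec\sigma}N_i\Big],
\end{equation}
where a lost token contributes zero.

Now modify the run in one respect: the node holding the token draws $N_i$ from
$1+\poi(\Lambda_iW_i)$. Write $\Ex^*$ for the new expectation. By \eqref{eq:Poisson}, whatever the
past, an original step at this node weighted by $N_i$ gives the same measure on outcomes as a
modified step weighted by $\Lambda_iW_i$. Steps at other nodes are unchanged. Compose these
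equalities over the runs that stop after $k$ steps, and sum over $k$. Then \eqref{eq:Token} becomes
\begin{equation}\label{eq:Star}
 \Ex^*\Big[F(\Tree,\sigma)\,\omega_\sigma\prod_{i\prec\sigma}\Lambda_iW_i\Big]
 =\Ex^*\big[F(\Tree,\sigma)\,L(\xi_\sigma)\big],
\end{equation}
since the intensities cancel by \eqref{eq:Gamma}.

In line 2 of the modified run, the holder of the token gets the usual $\poi(\Lambda_iW_i)$ children
and one extra child, which takes the token. The point of that child is a fresh draw from
$K(X_i,T_i;\cdot)$. Each of these extra draws uses only the preceding one, so they can all be made
before the run. They form a path $\eta\sim\prior$, and given $\eta$ the modified run is
PTPF$(R,\eta)$. Hence \eqref{eq:Star} equals
$\int\prior(\dd\eta)L(\eta)\,\Ex_{R,\eta}F(\Tree,\sigma)$, and \eqref{eq:Post} gives the claim.
\end{proof}

\section{MCMC Algorithms based on the Filter}\label{sec:MCMC}

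The Metropolis-Hastings sampler stores a path together with a positive estimate of $z$. The Gibbs
sampler stores only a path.

\begin{algo}{One step of PTMH from the state $(\xi,u)$}
Run PTPF and put $u'=\hZ$. If $u'>0$, draw $\xi'\sim\Gamma/\hZ$ and move to $(\xi',u')$ with
probability $\min(1,u'/u)$. In all other cases stay at $(\xi,u)$.
\end{algo}

\begin{algo}{One step of PTGS from the state $\xi$}
Run PTPF$(\xi)$ and move to $\xi'\sim\Gamma/\hZ$. If $\hZ=0$, which is possible only when
$L(\xi)=0$, stay at $\xi$.
\end{algo}

Let $G$ be the transition kernel of PTGS.

\begin{prop}\label{pr:Unb}
For every measurable set $D$ of paths, $\Ex\,\Gamma(D)=z\pi(D)$.
\end{prop}

\begin{proof}
Take $R=\emptyset$ and $F(\Tree,s)=\Ind_D(\xi_s)$ in \eqref{eq:Plant}.
\end{proof}

\begin{thm}\label{th:Main}
Both samplers have the posterior $\pi$ as their equilibrium distribution of paths. More precisely,
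PTGS is reversible with respect to $\pi$, and PTMH is reversible with respect to a distribution of
$(\xi,u)$ whose $\xi$-marginal is $\pi$.
\end{thm}

\begin{proof}
For PTGS, take $R=\emptyset$ and $F(\Tree,s)=\Ind_B(\xi_s)\,\Gamma(D)/\hZ$ in \eqref{eq:Plant}.
This gives
\[
 \Ex\,\frac{\Gamma(B)\,\Gamma(D)}{\hZ}=z\int_B\pi(\dd\xi)\,G(\xi,D).
\]
The left side is symmetric in $B$ and $D$, so $G$ is $\pi$-reversible.

For PTMH, let $q(\dd\xi,\dd u)$ be the distribution of the proposal, restricted to $u>0$, and put
$\bar\pi(\dd\xi,\dd u)=u\,q(\dd\xi,\dd u)/z$. The $\xi$-marginal of $\bar\pi$ is $\Ex\,\Gamma/z$,
which is $\pi$ by Proposition~\ref{pr:Unb}. Starting from $\bar\pi$, the accepted moves have measure
\[
 z^{-1}\min(u,u')\,q(\dd\xi,\dd u)\,q(\dd\xi',\dd u').
\]
This is symmetric in the two states, and the rejected moves lie on the diagonal.
\end{proof}

\begin{rem}
The proof places no restriction on the order in which nodes reproduce. It thus covers the
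earliest-first order of CMN as well as their scheme with synchronisation strips.
\end{rem}

\section{Extensions}\label{sec:Ext}

In this section time is discrete and the tree is grown generation by generation. Let $\V_t$ be
generation $t$, with $\V_0=\{0\}$, and put $\bW_t=\sum_{i\in\V_t}W_i$. All nodes of $\V_t$ use the
same intensity $\Lambda_t$, which is a symmetric function of their positions. The proofs are in
Appendix~\ref{app:Proofs}.

\subsection{Uniform ergodicity}

To keep the population size stable, CMN choose
\begin{equation}\label{eq:Rule}
 \Lambda_t=\lambda_0/\bW_t .
\end{equation}

\begin{thm}\label{th:Erg}
Assume \eqref{eq:Rule} and $\ell_t\leq c<\infty$ for $t=1,\ldots,m$. Then for every $\xi\in\X^m$
and every measurable $D\subseteq\X^m$,
\[
 G(\xi,D)\geq\varepsilon\,\pi(D),\qquad \varepsilon=\frac{z}{c^m(1+2/\lambda_0)^m}.
\]
\end{thm}

CMN state this result for an unspecified $\varepsilon>0$. Their proof yields a constant that tends
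to one as $\lambda_0\to\infty$, and Remark~\ref{rem:Const} obtains exactly that constant.

\subsection{Ancestor sampling}

Suppose that the kernels $P_{t-1}$ have densities $p_{t-1}$. The sampler PTGAS, modelled on
\citet{LJS}, adds one operation to PTGS before the new path is drawn. For $t=2,\ldots,m$ in turn,
the planted node $j\in\V_t$ receives a new parent $i\in\V_{t-1}$, drawn with probability
\begin{equation}\label{eq:Parent}
 b_j(i)\propto W_i\,p_{t-1}(X_i,X_j).
\end{equation}
If all these numbers vanish, the old parent is kept.

\begin{thm}\label{th:AS}
PTGAS preserves $\pi$. Under the assumptions of Theorem~\ref{th:Erg}, it satisfies the same
minorisation as PTGS.
\end{thm}

\appendix

\section{An Illustrative Example}

Take $m=1$ and $R=\emptyset$. The tree is then a Poisson sample $\Pi=\{X_1,\ldots,X_N\}$ from the
prior, with $N\sim\poi(\lambda_0)$. Let $\sigma$ be uniform on $\{1,\ldots,N\}$ and let $Y$ be an
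independent draw from the prior. The proof of Lemma~\ref{lem:Plant} reduces to
\[
 \Ex\sum_{s=1}^N f(\Pi,X_s)=\Ex\big[Nf(\Pi,X_\sigma)\big]
 =\lambda_0\,\Ex^*f(\Pi,X_\sigma)=\lambda_0\,\Ex f(\Pi\cup\{Y\},Y),
\]
with points counted according to multiplicity. Each equality corresponds to one paragraph of the
proof. The result is the formula of \citet{Mecke} for a finite Poisson process.

\section{Proofs}\label{app:Proofs}

\subsection{Proof of Theorem \ref{th:Erg}}

Keep only the free nodes in $\Gamma$, apply Lemma~\ref{lem:Plant} with $R=(\xi)$, and use Jensen's
inequality:
\begin{equation}\label{eq:Minor}
 G(\xi,D)\geq\Ex_\xi\sum_{s\ \mathrm{free}}\omega_s\frac{\Ind_D(\xi_s)}{\hZ}
 =z\int_D\pi(\dd\eta)\,\Ex_{\xi,\eta}\frac1{\hZ}
 \geq z\int_D\frac{\pi(\dd\eta)}{\Ex_{\xi,\eta}\hZ}.
\end{equation}
Here $L(\eta)>0$ for $\pi$-almost every $\eta$, so that $\hZ$ and all the sums $\bW_t$ are positive
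in PTPF$(\xi,\eta)$. By \eqref{eq:Rule}, $\hZ=\prod_{t=1}^m(\bW_t/\lambda_0)$. Given the earlier
generations, $\V_t$ has $2+\poi(\lambda_0)$ nodes, each of weight at most $c$. Successive
conditioning gives $\Ex_{\xi,\eta}\hZ\leq c^m(1+2/\lambda_0)^m$. \qed

\begin{rem}[The constant of CMN]\label{rem:Const}
Above we replaced every weight by $c$, as \citet{LJS} do for multinomial resampling. For a finer
bound, take the functions used by CMN,
\[
 h_m=1,\qquad h_{t-1}=P_{t-1}(\ell_th_t)+\frac{2}{\lambda_0}\Vert\ell_th_t\Vert_\infty ,
\]
and put $H_t=\sum_{j\in\V_t}W_jh_t(X_j)$. Two nodes of $\V_t$ are planted and
$\Lambda_{t-1}\bW_{t-1}=\lambda_0$. Hence, given the earlier generations, the mean of $H_t$ is at most
\[
 \Lambda_{t-1}\sum_{i\in\V_{t-1}}W_i\,P_{t-1}(\ell_th_t)(X_i)+2\Vert\ell_th_t\Vert_\infty
 =\Lambda_{t-1}H_{t-1}.
\]
Thus $H_t/(\Lambda_0\cdots\Lambda_{t-1})$ is a supermartingale which starts at $h_0=h_0(x_0)$ and
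ends at $\hZ$. Now \eqref{eq:Minor} gives $\varepsilon=z/h_0$, and $h_0\to z$ as
$\lambda_0\to\infty$.
\end{rem}

\subsection{Proof of Theorem \ref{th:AS}}

Number the nodes of each generation in uniformly random order. By superposition of Poisson samples,
PTPF creates generation $t$ as $\poi(\Lambda_{t-1}\bW_{t-1})$ independent pairs (parent $i$,
position $x$), with density proportional to $W_i\,p_{t-1}(X_i,x)$. This mechanism uses earlier
generations only through their positions. Given all the positions, the parents are therefore
independent, with distributions \eqref{eq:Parent}.

Let the input of cPTPF have distribution $\pi$. By Lemma~\ref{lem:Plant}, the distribution of
$(\Tree,\sigma)$ arises from that of PTPF by giving each pair $(\Tree,s)$ the weight $\omega_s/z$.
This weight depends only on $s$ and the positions. So, given the positions and $\sigma$, the
parents are still independent with distributions \eqref{eq:Parent}.

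At stage $t$ of ancestor sampling, the parents of the nodes in $\V_{t+1},\ldots,\V_m$ are still
untouched. Together with $\sigma$ they identify the planted node $j\in\V_t$. The stage thus chooses
$j$ without looking at the parents of $\V_t$ and redraws its parent from the correct conditional
distribution. Every stage preserves the distribution of $(\Tree,\sigma)$. The output is consequently
distributed as in PTGS, that is, according to $\pi$.

Finally, ancestor sampling changes neither the weights $\omega_s$ nor the paths leading to free
nodes. Hence \eqref{eq:Minor} also holds for the kernel of PTGAS. \qed

\subsection{Termination of the conditional filter}\label{app:Stop}

We verify the last claim of Remark~\ref{rem:Conv}. Suppose that PTPF stops almost surely, and
consider the two runs in the proof of Lemma~\ref{lem:Plant} with $R=\emptyset$. In this subsection,
expectations include infinite runs. Let $B_k$ be the event that the run is infinite and that step
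$k$ is the last one performed at the holder of the token. On $B_k$, all later steps follow the same
rules in both runs. Applying \eqref{eq:Poisson} in the first $k$ steps gives
\[
 \Ex^*\Big[\Ind_{B_k}\prod\Lambda_iW_i\Big]=\Ex\Big[\Ind_{B_k}\prod N_i\Big]=0,
\]
with products over the nodes that reproduced while holding the token. The product on the left is
positive when $L(\eta)>0$. Since $\eta$ is finite, every infinite modified run belongs to some
$B_k$. Hence PTPF$(\eta)$ stops almost surely for $\pi$-almost every $\eta$. \qed

\end{document}
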